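\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\Lg}{\mathcal L}
\newcommand{\ep}{\varepsilon}

\title{Stochastic small-gain theorem and noise thresholds\\ for infinite networks with linear gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study countable networks of It\^o systems driven by independent Wiener processes. Each subsystem has finitely many neighbors and an ISS Lyapunov function in maximum form with linear gains $\gamma_{ij}$. Where this function dominates the inputs, its logarithm has drift at most $-a_i$ and diffusion coefficient at most $\sigma_i$, with $\sup_i\sigma_i<\infty$. We introduce a linear stochastic gain operator and show that if its spectral radius is less than one, then solutions with locally bounded moments satisfy a non-uniform input-to-state estimate in the mean. For common constants $a,\sigma$ the condition reads
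\[
\frac{2a}{\sigma^2}>\inf_{p>0:\ r_p<1}\ p\,\frac{1+r_p}{1-r_p},
\]
where $r_p$ is the spectral radius of $(\gamma_{ij}^p)$. For networks of unknown size with common constants, modelled on a finite irreducible gain matrix, this threshold is exact: below it, some finite network is almost surely exponentially unstable. On every fixed graph it is necessary up to a universal factor.

\medskip\noindent
\emph{Keywords:} input-to-state stability, small-gain theorem, infinite networks, stochastic systems, last-passage percolation.
\end{abstract}

\section{Introduction}

Large networks are exposed to noise at every node, and their size is rarely known when the nodes are designed. One would like to certify stability from data on the individual agents, with bounds that do not deteriorate as agents are added.

For deterministic disturbances this is achieved by input-to-state stability (ISS) \cite{Son89} and its small-gain theorems \cite{JTP94,JMW96,DRW10}; see \cite{JL26} for a survey. Infinite networks, which represent all their finite parts at once, were treated in \cite{KMS21,MNKZ21} for linear gains and in \cite{MKG21,KMZ23} for nonlinear gains. Our starting point is the work of Mironchenko \cite{Mir21}. It shows that the uniform small-gain condition for a gain operator of maximum type leads to \emph{non-uniform ISS}: the agents share a bound on the overshoot and an asymptotic gain, while each converges at its own rate. Stability of finite networks of unknown size follows.

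These results do not cover independent noise. For the uncoupled stable agents $dx_i=-x_i\,dt+\sigma x_i\,dW_i$, $x_i(0)=1$, $i\in\Z$, we have $\sup_i x_i(t)=\infty$ almost surely for all $t,\sigma>0$. Thus only a componentwise estimate, of the kind introduced in \cite{Mir21}, can survive. \emph{Which small-gain condition yields such an estimate?}

If the Lyapunov inequalities of the agents are coupled through linear sums, taking expectations gives a deterministic comparison system. Nonlinear stochastic small-gain theorems for finite interconnections can be found in \cite{IN16,WKS16}. The maximum form poses a different problem. An agent is lifted by whichever neighbor happens to be large, and it need not follow when that neighbor falls back. The network can therefore accumulate the upward fluctuations of many agents. We are not aware of an earlier small-gain theorem that determines the size of this effect.

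\subsection*{Contribution}

We consider agents with finitely many neighbors, independent Wiener processes and Lyapunov functions in maximum form with linear gains $\gamma_{ij}$ (Assumption~\ref{ass}). Let $a_i$ and $\sigma_i$ bound the decay and the fluctuations of the logarithm of the $i$-th Lyapunov function, with $\sup_i\sigma_i<\infty$. Put $\kappa_i:=2a_i/\sigma_i^2$. For $0<p<\inf_i\kappa_i$ we define the \emph{stochastic gain operator} $A_p$ by
\begin{equation}\label{eq:Ap}
(A_p)_{ij}:=\frac{\kappa_i+p}{\kappa_i-p}\,\max\Big\{1,\frac{\sigma_j^2}{\sigma_i^2}\Big\}\,\gamma_{ij}^p .
\end{equation}
\emph{Our main result (Theorem~\ref{thm:main}) states that the network is non-uniformly ISS in the $p$-th mean if $A_p$ has spectral radius less than one on $\ell_\infty$.} For infinite networks it applies to solutions whose moments are bounded on compact time intervals, uniformly over the agents. The rates $a_i$ may tend to zero.

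For common constants $a_i=a$, $\sigma_i=\sigma$ the condition becomes $2a/\sigma^2>\kappa_*$, with an explicit number $\kappa_*$ that depends only on the gains. In this case we prove three converse results.
\begin{itemize}
\item For finite networks of unknown size modelled on a finite irreducible gain matrix, $\kappa_*$ is the \emph{exact} threshold (Theorem~\ref{thm:exact}). For rings of unknown length with gain $\gamma$, for instance, the deterministic condition $\gamma<1$ must be replaced by $\gamma<e^{-\sigma^2/a}$.
\item For \emph{every} fixed gain matrix with finite rows, the condition is necessary up to a universal factor (Theorem~\ref{thm:fixed}).
\item For two agents with zero input, the exact threshold for the loop gain $\gamma_{12}\gamma_{21}$ is $e^{-\sigma^2/a}$ (Proposition~\ref{prop:two}).
\end{itemize}
As usual, necessity means that some network with the given Lyapunov data violates the conclusion. We also obtain size-independent bounds for bounded noise, bounded degree and nonlinear gains that lie uniformly below the identity (Corollary~\ref{cor:nonlinear}). We do not determine the exact threshold for a general fixed graph or for heterogeneous constants. Unlike \cite{Mir21}, we consider only finite-dimensional agents.

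The proofs compare the network with Brownian last-passage percolation \cite{GW91}. Several ingredients are borrowed. Bounding max-plus systems by branching processes is classical \cite{BCOQ92}, and so is the embedded Galton--Watson argument \cite{Big77}. Exponential moments of last-passage times were derived from stationary models in \cite{Rai00,EJS20}. Completing a martingale to a Brownian motion is a standard comparison device, cf.\ \cite{Haj85}. Lemma~\ref{lem:speed} adapts the fact that an antisymmetric part of a generator increases capacities, cf.\ \cite{GL14}.

\medskip\noindent\textbf{Notation.}
The class $\K$ consists of the continuous strictly increasing maps $\R_+\to\R_+$ that vanish at $0$, and $\Kinf$ of its unbounded members. For a nonnegative matrix $A$ indexed by a countable set $I$ we put $\|A\|:=\sup_i\sum_jA_{ij}$. We write $r(A):=\lim_n\|A^n\|^{1/n}$ for its spectral radius on $\ell_\infty(I)$, and set $r(A):=\infty$ if $\|A\|=\infty$. The letter $B$, with or without indices, denotes a standard scalar Brownian motion.

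\section{Stochastic interconnections and their properties}

Let $I$ be a countable set. For $i\in I$ let $I_i\subset I\setminus\{i\}$ be a finite set of neighbors, and consider
\begin{equation}\label{eq:sys}
dx_i=f_i(x_i,\bar x_i,u_i)\,dt+g_i(x_i,\bar x_i,u_i)\,dW_i,\qquad \bar x_i:=(x_j)_{j\in I_i}.
\end{equation}
Here $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, and $f_i,g_i$ are continuous. The $W_i$ are independent finite-dimensional standard Wiener processes, jointly with respect to one filtration. Inputs are progressively measurable, and $\|u\|<\infty$ denotes a deterministic bound on all $|u_i(t)|$. A \emph{solution} is a family of continuous adapted processes on $\R_+$ that satisfies \eqref{eq:sys} and has a deterministic initial state with $\sup_i|x_i(0)|<\infty$. We write $\Lg_iF:=\nabla F f_i+\frac12\operatorname{tr}(g_i^\top\nabla^2F g_i)$.

\begin{assumption}\label{ass}
There are $\psi_1,\psi_2\in\Kinf$, $\chi\in\K$, positive numbers $a_i$, $\sigma_i$, $\gamma_{ij}$ ($j\in I_i$) with $\sup_i\sigma_i<\infty$, and continuous functions $V_i$, of class $C^2$ outside the origin, such that $\psi_1(|x_i|)\le V_i(x_i)\le\psi_2(|x_i|)$ and
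\begin{equation}\label{eq:lyap}
V_i(x_i)>\max\Big\{\max_{j\in I_i}\gamma_{ij}V_j(x_j),\chi(|u_i|)\Big\}
\ \Rightarrow\
\Lg_i\log V_i\le-a_i\ \text{ and }\ |\nabla\log V_i\,g_i|\le\sigma_i .
\end{equation}
\end{assumption}

The conclusion of \eqref{eq:lyap} holds in particular if $\Lg_iV_i\le-a_iV_i$ and $|\nabla V_i\,g_i|\le\sigma_iV_i$. For $g_i=0$ we recover the usual ISS Lyapunov functions in maximum form.

Set $\gamma_{ij}:=0$ for $j\notin I_i$, and let
\[
\Gamma:=(\gamma_{ij}),\qquad \Gamma_p:=(\gamma_{ij}^p),\qquad r_p:=r(\Gamma_p).
\]
A \emph{walk} of length $k\ge0$ from $i_0$ is a sequence $\omega=(i_0,\dots,i_k)$ with $i_l\in I_{i_{l-1}}$. Its gain is $\gamma_\omega:=\prod_{l=1}^k\gamma_{i_{l-1}i_l}$.

We call a solution \emph{regular} if $I$ is finite or if
\begin{equation}\label{eq:regular}
\sup_{i\in I}\E\max_{s\le t}V_i(x_i(s))^q<\infty\qquad\text{for all }q,t>0 .
\end{equation}
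This replaces the requirement that deterministic solutions evolve in $\ell_\infty$. It imposes no restriction on the growth in $t$.

\begin{definition}
The network is \emph{non-uniformly ISS in the $p$-th mean} if there are $C>0$ and nonincreasing functions $d_i:\R_+\to[0,C]$ with limit zero such that all regular solutions satisfy
\begin{equation}\label{eq:iss}
\E V_i(x_i(t))^p\le d_i(t)\sup_{j\in I}V_j(x_j(0))^p+C\chi(\|u\|)^p,\qquad i\in I,\ t\ge0 .
\end{equation}
\end{definition}

By Markov's inequality, \eqref{eq:iss} bounds $|x_i(t)|$ with any prescribed probability less than one. The overshoot and the gain in this bound are common to all agents.

\section{Last-passage estimates}

For continuous functions $Y_0,\dots,Y_k$, called \emph{lines}, define
\begin{equation}\label{eq:G}
G(s,t):=\max_{t=t_0\ge t_1\ge\dots\ge t_{k+1}=s}\ \sum_{l=0}^k\big(Y_l(t_l)-Y_l(t_{l+1})\big),
\qquad H(t):=\max_{0\le s\le t}G(s,t).
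\end{equation}
The sequences $(t_l)$ are called \emph{schedules}. We use the following known facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} (Brownian Burke theorem, \cite{HW90,OY01}.) Let $U,Y$ be independent Brownian motions starting at $0$, both with variance $\sigma^2$ per unit time. Suppose that the drift of $U$ exceeds that of $Y$ by $\theta>0$. Let $\zeta$ be independent of them and exponentially distributed with rate $\theta/\sigma^2$. Then
\[
U'(t):=\max\Big\{\zeta+Y(t),\ \max_{0\le s\le t}\big(U(s)+Y(t)-Y(s)\big)\Big\}-\zeta
\]
has the same law as $U$.

\item\label{F2} (Slepian's inequality, \cite[Section 3.3]{LT91}.) Of two Gaussian vectors with equal means and variances, the one with entrywise larger covariances has the stochastically smaller maximum.

\item\label{F3} (Gaussian maxima, \cite[Chapters 5 and 13]{BLM13}.) The maximum $Z$ of a Gaussian vector with arbitrary means and with variances at most $v$ satisfies $\E e^{\delta(Z-\E Z)}\le e^{\delta^2v/2}$ for all $\delta\in\R$. There is a universal $c_0>0$ such that the maximum of $m$ independent standard Gaussians has mean at least $c_0\sqrt{\log m}$.

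\item\label{F4} (\cite{Bar01,GTW01} and \cite[Section 2.6.2]{AGZ10}.) For $n$ independent standard Brownian lines, $G(0,1)$ is distributed as the largest eigenvalue $\lambda_n$ of an $n\times n$ GUE matrix. We have $\lambda_n/\sqrt n\to2$ in probability, and for $x\ge2$, $\ep>0$,
\[
\liminf_{n\to\infty}\frac1n\log\Pb\big(\lambda_n>(x-\ep)\sqrt n\big)\ge-J(x),\qquad J(x):=\int_2^x\sqrt{y^2-4}\,dy .
\]
\end{enumerate}
By monotone approximation, \ref{F2} and the first part of \ref{F3} apply also to maxima over schedules.

Fix $t>0$. For $\tau>0$ and an upper semicontinuous $f:[0,t]\to\R_+$, put
\[
\Theta_\tau(f):=\E\max_{0\le s\le t}f(s)X_\tau(s),\qquad X_\tau(s):=e^{B(\tau s)-\tau s/2}.
\]
The next two lemmas account for the first two factors in \eqref{eq:Ap}.

\begin{lemma}\label{lem:line}
Let $Y(s)=\sigma B(s)-as$ and $0<p<\kappa:=2a/\sigma^2$. Put $\tau:=p^2\sigma^2$ and
$\tilde f(s):=\max_{s\le s'\le t}f(s')e^{p(Y(s')-Y(s))}$. Then
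\[
\E\,\Theta_\tau(\tilde f)\le\frac{\kappa+p}{\kappa-p}\,\Theta_\tau(f).
\]
\end{lemma}

\begin{proof}
Realize $X_\tau$ as $e^{pU}$, where $U$ is independent of $Y$ and has variance $\sigma^2$ and drift $-p\sigma^2/2$. Apply \ref{F1} with $\theta=a-p\sigma^2/2$, so that $\zeta$ has rate $(\kappa-p)/2$. By the definition of $U'$,
\[
e^{-p\zeta}\max_s\tilde f(s)e^{pU(s)}\le\max_{s'}f(s')e^{pU'(s')}.
\]
The right-hand side has mean $\Theta_\tau(f)$. The two factors on the left are independent, and $\E e^{-p\zeta}=(\kappa-p)/(\kappa+p)$.
\end{proof}

\begin{lemma}\label{lem:speed}
If $f$ is continuous and positive and $0<\tau\le\tau'$, then
\[
\max f\le\Theta_\tau(f)\le\Theta_{\tau'}(f)\le\frac{\tau'}{\tau}\,\Theta_\tau(f).
\]
\end{lemma}

\begin{proof}
The first two inequalities follow from Jensen's inequality, since $\E X_\tau(s)=1$ and $X_{\tau'}$ is distributed as the product of independent copies of $X_\tau$ and $X_{\tau'-\tau}$. We prove the third in two steps.

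\smallskip\noindent\textbf{Reduction to a linear equation.}
The process $Z(s)=y-B(\tau s)+\tau s/2$ has generator $\tau S$, where $S:=\frac12(\partial_y^2+\partial_y)$ is symmetric with respect to $e^y\,dy$. Consider the open set $\mathcal O:=\{(s,y):0<s<t,\ y<\log f(s)\}$. We have $\max fX_\tau>e^y$ exactly when the graph of $Z$ meets $\mathcal O$. Hence
\begin{equation}\label{eq:cap}
\Theta_\tau(f)=\int_\R\Pb_{0,y}(\text{the graph of $Z$ meets }\mathcal O)\,e^y\,dy .
\end{equation}
For $0\le q\in C_c^\infty(\mathcal O)$ and $(s,y)\in\R^2$ let
\[
h_\tau(s,y):=1-\E_{s,y}\exp\Big(-\tau\int_s^\infty q(s',Z(s'))\,ds'\Big).
\]
With $P:=q-S$, the Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
(P-\tau^{-1}\partial_s)h_\tau=q .
\end{equation}
Conjugation with $e^{y/2}$ turns $S$ into $\frac12\partial_y^2-\frac18$. By Duhamel's formula, $e^{y/2}h_\tau$ is therefore the convolution of $\tau e^{y/2}q(1-h_\tau)\in C_c^\infty(\R^2)$ with an exponentially damped backward heat kernel. It is thus a Schwartz function, which justifies all integrations by parts below.

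Let $\langle\cdot,\cdot\rangle$ be the inner product for the measure $e^y\,dy\,ds$ on $\R^2$. Integrating \eqref{eq:FK} over $s\ge0$ yields
\[
\frac1\tau\int_\R h_\tau(0,y)e^y\,dy=\langle q,1\rangle-\langle q,h_\tau\rangle .
\]
When $q$ increases to $\infty$ pointwise on $\mathcal O$, the left-hand side tends to $\Theta_\tau(f)/\tau$, by \eqref{eq:cap} and monotone convergence. So it suffices to show that $k:=\langle q,h_\tau\rangle$ is at most $k':=\langle q,h_{\tau'}\rangle$.

\smallskip\noindent\textbf{Comparison of $k$ and $k'$.}
The operator $P$ is symmetric and nonnegative, and $\partial_s$ is antisymmetric. Reversing time in the construction above gives a solution $h^*$ of $(P+\tau^{-1}\partial_s)h^*=q$ with the same decay. Then $\langle q,h^*\rangle=k$, and
\[
\langle h_\tau,Ph_\tau\rangle=\langle h^*,Ph^*\rangle=k,\qquad\langle h_{\tau'},Ph_{\tau'}\rangle=k'.
\]
Put $h_\pm:=(h_\tau\pm h^*)/2$. We have $\langle h_+,Ph_+\rangle\le k$ and
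\[
Ph_+-\tau^{-1}\partial_sh_-=q,\qquad Ph_--\tau^{-1}\partial_sh_+=0 .
\]
For $\vartheta:=\tau/\tau'$ and $w:=h_+-\vartheta h_-$ these identities give
\[
\big(P+(\tau')^{-1}\partial_s\big)w=(1-\vartheta^2)Ph_++\vartheta^2q .
\]
Pair this with $h_{\tau'}$, and use \eqref{eq:FK} for $\tau'$ and the Cauchy--Schwarz inequality for $P$:
\[
k=\langle q,w\rangle=(1-\vartheta^2)\langle h_{\tau'},Ph_+\rangle+\vartheta^2k'
\le(1-\vartheta^2)\sqrt{kk'}+\vartheta^2k' .
\]
This is impossible if $k>k'$.
\end{proof}

Now let $(M_i)_{i\in I}$ be continuous martingales starting at $0$ with
\begin{equation}\label{eq:mart}
\langle M_i,M_j\rangle=0\ \ (i\ne j),\qquad d\langle M_i\rangle\le\sigma_i^2\,dt,
\qquad\text{and put}\quad Y_i(t):=M_i(t)-a_it .
\end{equation}
For a walk $\omega=(i_0,\dots,i_k)$, denote by $G_\omega,H_\omega$ the quantities \eqref{eq:G} for the lines $Y_{i_0},\dots,Y_{i_k}$. Denote by $\hat G_\omega,\hat H_\omega$ those for \emph{independent} lines $\sigma_{i_l}B_l(t)-a_{i_l}t$. Finally, let $\mu_i:=(\kappa_i+p)/(\kappa_i-p)$.

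\begin{proposition}\label{prop:walk}
If $0<p<\kappa_{i_l}$ for all $l$, then for all $t\ge0$ we have $\E e^{pG_\omega(0,t)}\le\E e^{p\hat G_\omega(0,t)}$ and
\begin{equation}\label{eq:walk}
\E e^{pH_\omega(t)}\le\E e^{p\hat H_\omega(t)}\le
\prod_{l=0}^k\mu_{i_l}\prod_{l=1}^k\max\Big\{1,\frac{\sigma_{i_l}^2}{\sigma_{i_{l-1}}^2}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Enlarge the probability space by independent Brownian motions $\tilde B_i$ and put
\[
N_i(t):=\int_0^t\sqrt{\sigma_i^2-d\langle M_i\rangle/ds}\ d\tilde B_i(s).
\]
By L\'evy's characterization, the $(M_i+N_i)/\sigma_i$ are independent standard Brownian motions. Conditionally on the original $\sigma$-field, the $N_i$ are centered. As $e^{pG_\omega}$ and $e^{pH_\omega}$ are convex in the lines, their means can only increase when $M_i$ is replaced by $M_i+N_i$.

After this replacement, the sums in \eqref{eq:G} form a Gaussian process indexed by schedules. Its means and variances are the same as for independent lines, because each schedule uses disjoint time intervals. Its covariances are at least as large, because two schedules may use the same node at the same time through different positions in the walk. Thus \ref{F2} proves both comparisons.

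For the explicit bound let $t>0$, $\tau_l:=p^2\sigma_{i_l}^2$ and $f_l(s):=\exp\big(p\hat G_{(i_0,\dots,i_l)}(s,t)\big)$. Let $f_{-1}$ be the indicator of $\{t\}$. Then $f_l$ arises from $f_{l-1}$ as in Lemma~\ref{lem:line}, with a line that is independent of $f_{l-1}$. Hence $\E\,\Theta_{\tau_0}(f_0)\le\mu_{i_0}$. For $l\ge1$, Lemmas~\ref{lem:line} and~\ref{lem:speed} give
\[
\E\,\Theta_{\tau_l}(f_l)\le\mu_{i_l}\E\,\Theta_{\tau_l}(f_{l-1})
\le\mu_{i_l}\max\{1,\tau_l/\tau_{l-1}\}\,\E\,\Theta_{\tau_{l-1}}(f_{l-1}).
\]
It remains to note that $e^{p\hat H_\omega(t)}=\max f_k\le\Theta_{\tau_k}(f_k)$.
\end{proof}

\section{Non-uniform stochastic small-gain theorem}

A family $(v_i)_{i\in I}$ of nonnegative continuous processes is called a \emph{subsolution with floor $b\ge0$} if there are lines as in \eqref{eq:mart} such that, almost surely, for all $i$ and $s<t$,
\begin{equation}\label{eq:sub}
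v_i>\max\Big\{b,\max_{j\in I_i}\gamma_{ij}v_j\Big\}\text{ on }(s,t)
\quad\Rightarrow\quad v_i(t)\le v_i(s)e^{Y_i(t)-Y_i(s)} .
\end{equation}
Regularity of a subsolution is defined as for solutions, with $v_i$ in \eqref{eq:regular}.

\begin{lemma}\label{lem:ito}
Under Assumption~\ref{ass}, every solution gives a subsolution $v_i:=V_i(x_i)$ with floor $b=\chi(\|u\|)$.
\end{lemma}

\begin{proof}
Let $O_i$ be the random open set of times at which $v_i>\max\{b,\max_j\gamma_{ij}v_j\}$. The martingales $M_i:=\int\mathbf 1_{O_i}\nabla\log V_i\,g_i\,dW_i$ satisfy \eqref{eq:mart}. For each $m\ge1$ take a smooth function $\phi_m$ that is constant near $0$ and equals $\log$ on $[1/m,\infty)$. Apply It\^o's formula to $\phi_m\circ V_i\in C^2$.

On a compact interval inside $O_i$ we have $v_i>1/m$ for some $m$. There the drift of $\phi_m(v_i)=\log v_i$ is at most $-a_i$. Its martingale part has the same increments as $M_i$, since the quadratic variation of their difference is constant on the interval. This proves the inequality in \eqref{eq:sub} on compact subintervals of $(s,t)$. It extends to the endpoints by continuity.
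\end{proof}

\begin{lemma}\label{lem:trace}
Suppose that $\sup_i\sigma_i<\infty$ and that $r_p<1$ for some $p>0$. Let $(v_i)$ be a regular subsolution with floor $b$ and $\sup_jv_j(0)\le\bar v$. Then for each $i$ and $t$, almost surely,
\begin{equation}\label{eq:trace}
v_i(t)\le\sup_{\omega\text{ from }i}\gamma_\omega\max\big\{\bar v\,e^{G_\omega(0,t)},\ b\,e^{H_\omega(t)}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We trace the value $v_i(t)$ backwards, starting at $(i_0,t_0):=(i,t)$. Given $(i_l,t_l)$, let $t_{l+1}$ be the last time in $[0,t_l]$ at which $v_{i_l}\le\max\{b,\max_j\gamma_{i_lj}v_j\}$. If there is no such time, put $t_{l+1}:=0$ and stop. If $v_{i_l}(t_{l+1})\le b$, stop as well. Otherwise choose $i_{l+1}\in I_{i_l}$ with $v_{i_l}(t_{l+1})\le\gamma_{i_li_{l+1}}v_{i_{l+1}}(t_{l+1})$.

If the procedure stops, multiplying the inequalities \eqref{eq:sub} gives \eqref{eq:trace}. If it does not, then for every $n$
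\[
v_i(t)\le R_n:=\max_{\omega=(i,i_1,\dots,i_n)}\gamma_\omega\,e^{H_\omega(t)}\max_{s\le t}v_{i_n}(s).
\]
It suffices to prove that $R_n\to0$ in probability.

Let $\bar a>0$. Replacing all $a_j$ by $\bar a$ lowers $H_\omega(t)$ by at most $\bar at$. Apply \eqref{eq:walk} with exponent $2p$ and the common constants $\bar a$ and $\sup_j\sigma_j$. For large $\bar a$ we get
\[
\E e^{2pH_\omega(t)}\le e^{2p\bar at}\nu^{n+1},
\]
where $\nu\to1$ as $\bar a\to\infty$. Fix $\bar a$ with $\sqrt\nu\,r_p<1$. Under \eqref{eq:regular}, the Cauchy--Schwarz inequality bounds $\E R_n^p$ by a constant times $\nu^{n/2}\|\Gamma_p^n\|$, which tends to zero. If $I$ is finite, the same bound applies after factoring out the finite random variable $\max_j\max_{s\le t}v_j(s)$.
\end{proof}

\begin{theorem}[Non-uniform stochastic small-gain theorem]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $r(A_p)<1$ for some $p\in(0,\inf_i\kappa_i)$. Then the network is non-uniformly ISS in the $p$-th mean, with
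\begin{equation}\label{eq:C}
C=\sup_i\mu_i\cdot\sum_{k\ge0}\|A_p^k\| .
\end{equation}
If moreover $\inf_ia_i>0$, then $d_i(t)\le C'e^{-\lambda t}$ for some $C',\lambda>0$ independent of $i$.
\end{theorem}

\begin{proof}
We proceed in two steps.

\smallskip\noindent\textbf{The common bound.}
Since $\Gamma_p\le A_p$ entrywise, Lemmas~\ref{lem:ito} and~\ref{lem:trace} apply. Raise \eqref{eq:trace} to the power $p$ and bound the supremum and the maximum by sums. By \eqref{eq:walk},
\[
\gamma_\omega^p\,\E e^{p\hat H_\omega(t)}\le\mu_{i_k}\prod_{l=1}^k(A_p)_{i_{l-1}i_l},
\]
and the sum of the right-hand sides over all walks from $i$ is at most $C$. Proposition~\ref{prop:walk} now gives \eqref{eq:iss} with
\begin{equation}\label{eq:di}
d_i(t):=\sum_{\omega\text{ from }i}\gamma_\omega^p\sup_{t'\ge t}\E e^{p\hat G_\omega(0,t')}\le C .
\end{equation}

\smallskip\noindent\textbf{Convergence.}
Choose $\ep>0$ with $p<(1-\ep)\inf_i\kappa_i$. Mark by a superscript $\ep$ the quantities formed with the rates $(1-\ep)a_i$. Then
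\[
\hat G_\omega(0,t)\le-\ep t\min_la_{i_l}+\hat H^\ep_\omega(t).
\]
By \eqref{eq:walk}, each term of \eqref{eq:di} tends to zero. Hence $d_i(t)\to0$ by dominated convergence.

As $\ep\to0$, the ratios $\mu_i^\ep/\mu_i$ tend to $1$ uniformly in $i$. So $r(A_p^\ep)<1$ for small $\ep$. For any such $\ep$ the same inequality yields
\begin{equation}\label{eq:exp}
d_i(t)\le C^\ep\exp\big(-p\ep t\inf_ja_j\big),
\end{equation}
where $C^\ep$ is the constant \eqref{eq:C} for the reduced rates.
\end{proof}

\begin{remark}
For a bounded positive linear operator, a spectral radius below one is equivalent to the uniform small-gain condition \cite{MKG21}. Thus Theorem~\ref{thm:main} imposes the condition of \cite{Mir21} on $A_p$ in place of the deterministic gain operator. As an example, let $I=\{1,2,\dots\}$ with gain $\gamma$ between nearest neighbors, $a_i=a/i$ and $\sigma_i^2=\sigma^2/i$. Choosing $p=a/\sigma^2$ gives $\|A_p\|\le9\gamma^p$, so the theorem applies if $9\gamma^{a/\sigma^2}<1$.
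\end{remark}

We say that the \emph{constants are common} if $a_i=a$ and $\sigma_i=\sigma$ for all $i$. Then $\kappa:=2a/\sigma^2$ and $A_p=\frac{\kappa+p}{\kappa-p}\Gamma_p$. The condition of Theorem~\ref{thm:main} holds for some $p$ if and only if
\begin{equation}\label{eq:kstar}
\kappa>\kappa_*:=\inf\Big\{p\,\frac{1+r_p}{1-r_p}:\ p>0,\ r_p<1\Big\},\qquad\inf\emptyset:=\infty .
\end{equation}

\begin{remark}
Suppose that the gains are bounded and that $|I_i|\le D$ for all $i$. Let $r_\otimes:=\lim_n(\sup_\omega\gamma_\omega)^{1/n}$, where $\omega$ runs over the walks of length $n$. The deterministic uniform small-gain condition amounts to $r_\otimes<1$ \cite{MKG21,MNKZ21}. We have $r_\otimes^p\le r_p\le Dr_\otimes^p$, so $\kappa_*<\infty$ exactly when $r_\otimes<1$. For $0<r_\otimes<1$,
\[
\frac{2}{\log(1/r_\otimes)}\le\kappa_*\le\frac{3\log(2D)}{\log(1/r_\otimes)} .
\]
The lower bound follows from $z\coth z\ge1$ and is an equality if $D=1$. For the upper bound choose $p$ with $Dr_\otimes^p=1/2$. Thus \eqref{eq:kstar} turns into the deterministic condition as $\sigma\to0$.
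\end{remark}

\section{Necessity on a fixed graph}

For $K>0$ consider the scalar \emph{test network}
\begin{equation}\label{eq:test}
dx_i=\Big[\Big(\frac{\sigma_i^2}2-a_i\Big)x_i
+K\Big(\max\big\{\max_{j\in I_i}\gamma_{ij}|x_j|,|u_i|\big\}-|x_i|\Big)^+\Big]dt+\sigma_ix_i\,dB_i .
\end{equation}
Each agent is globally Lipschitz, and Assumption~\ref{ass} holds with $V_i=|x_i|$ and $\chi=\mathrm{id}$. A \emph{subnetwork} is obtained by keeping a subset of the agents and replacing the states of the others by zero. For test networks we always use the lines $Y_i(t)=\sigma_iB_i(t)-a_it$.

For a walk $\omega$ of length $k$ and $s<t$ define
\[
\Delta_\omega(s,t):=2k\,\varpi(k/\sqrt K)-k\log\big(1-e^{-\sqrt K}\big),
\]
where $\varpi$ is the largest modulus of continuity on $[s,t]$ of the lines along $\omega$. This variable depends only on increments within $[s,t]$. It decreases to zero as $K\to\infty$ and has all exponential moments.

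\begin{lemma}\label{lem:lower}
Let $\omega=(i_0,\dots,i_k)$ and $k/\sqrt K\le t-s$. Every solution of \eqref{eq:test} with nonnegative initial state satisfies
\[
x_{i_0}(t)\ge x_{i_k}(s)\,\gamma_\omega\,e^{G_\omega(s,t)-\Delta_\omega(s,t)} .
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $z_i:=x_ie^{-Y_i}$ is absolutely continuous, nonnegative and nondecreasing, and $\dot z_i\ge K(\gamma_{ij}z_je^{Y_j-Y_i}-z_i)$. With $\ep:=1/\sqrt K$ this gives
\begin{equation}\label{eq:hand}
z_i(t'+\ep)\ge(1-e^{-K\ep})\,\gamma_{ij}\,z_j(t')\min_{[t',t'+\ep]}e^{Y_j-Y_i}.
\end{equation}
For an optimal schedule,
\[
G_\omega(s,t)=Y_{i_0}(t)-Y_{i_k}(s)+\sum_{l=1}^k(Y_{i_l}-Y_{i_{l-1}})(t_l).
\]
Put $t_l':=s+(t_l-s)\big(1-\frac{k\ep}{t-s}\big)+(k-l)\ep$ for $1\le l\le k$. The intervals $[t_l',t_l'+\ep]$ lie in $[s,t]$, do not overlap, and are ordered like the $t_l$. All points of the $l$-th interval are within $k\ep$ of $t_l$. Applying \eqref{eq:hand} on each of them proves the claim.
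\end{proof}

We call a finite test network \emph{exponentially unstable} if its solution with $u=0$ and $x_i(0)=1$ for all $i$ satisfies $\liminf_{t\to\infty}t^{-1}\log\max_ix_i(t)>0$ almost surely.

\begin{lemma}\label{lem:growth}
Let $I$ be finite, $\emptyset\ne O\subset I$ and $T>0$. Suppose that for each $i\in O$ there is a finite set $\Omega_i$ of walks from $i$ to $O$ with
\[
\E\max_{\omega\in\Omega_i}\big(\log\gamma_\omega+G_\omega(0,T)\big)>0 .
\]
Then the test network is exponentially unstable for all large $K$.
\end{lemma}

\begin{proof}
For large $K$ the variables $Z_i:=\max_{\Omega_i}\big(\log\gamma_\omega+G_\omega(0,T)-\Delta_\omega(0,T)\big)$ have positive means. They have all exponential moments, so there are $\delta>0$ and $\rho<1$ with $\E e^{-\delta Z_i}\le\rho$ for all $i\in O$.

Apply Lemma~\ref{lem:lower} on $[(n-1)T,nT]$ to the maximizing walk. This walk and its value are independent of $x((n-1)T)$. By induction, $\E x_i(nT)^{-\delta}\le\rho^n$ for $i\in O$. Markov's inequality and the Borel--Cantelli lemma give exponential growth along the times $nT$. Between these times $x_ie^{-Y_i}$ is nondecreasing, and the oscillation of $Y_i$ is $o(n)$ almost surely.
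\end{proof}

\begin{theorem}[Necessity up to a universal factor]\label{thm:fixed}
There is a universal constant $C_*$ with the following property. Let $\Gamma$ be any gain matrix with finite rows, let the constants be common, and let $\kappa<\kappa_*/C_*$. Then there is $K=K(a,\sigma)$ such that for every $N$ some agent $i$ in some finite subnetwork of \eqref{eq:test}, with $x(0)=0$ and $u\equiv1$, satisfies
\[
\Pb(x_i(t)\le N)\le1/N\qquad\text{for all large }t .
\]
If $I$ is finite, the subnetwork can be taken to be the whole network.
\end{theorem}

\begin{proof}
Let $c_0$ be as in \ref{F3}, and put
\[
C_*:=27/c_0^2,\qquad\beta:=c_0^2/9,\qquad p:=\kappa/\beta,\qquad h:=\Big(\frac{c_0\sigma}{4a}\Big)^2 .
\]
Since $3p<\kappa_*$, \eqref{eq:kstar} implies $r_p>1/2$. Let $S_n(i)$ be the sum of $\gamma_\omega^p$ over all walks of length $n$ from $i$. Then $\sup_{n,i}2^nS_n(i)=\infty$; if $\|\Gamma_p\|=\infty$, this holds already with $n=1$.

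\smallskip\noindent\textbf{Choice of $K$.}
Let $\xi_m$ be the largest of the increments of $m$ distinct lines over an interval of length $h\log m$. By \ref{F3} and $\kappa\sigma^2/2=a$,
\begin{equation}\label{eq:xim}
\E e^{-\kappa\xi_m}\le\exp\big(-\kappa(c_0\sigma\sqrt h-2ah)\log m\big)=m^{-c_0^2/4}\le m^{-2\beta}.
\end{equation}
The last inequality is strict for $m=2$. On an interval of length $h\log2$, $G_{(i,j)}$ is at least the larger of the increments of $Y_i$ and $Y_j$. By dominated convergence we can fix $K\ge(h\log2)^{-2}$, depending only on $a$ and $\sigma$, such that on such intervals
\begin{equation}\label{eq:xi2}
\E e^{-\kappa(G_{(i,j)}-\Delta_{(i,j)})}\le4^{-\beta}.
\end{equation}

\smallskip\noindent\textbf{Induction over the length of the walks.}
We claim that there is $C_0$ such that, whenever $S_n(i)>0$,
\begin{equation}\label{eq:neg}
\E x_i(t)^{-\kappa}\le C_0\big(2^nS_n(i)\big)^{-\beta}\qquad\text{for all large }t
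\end{equation}
in each finite subnetwork that contains all walks of length at most $n$ from $i$. The theorem then follows from Markov's inequality.

As in \eqref{eq:hand}, the input gives $x_i(t)\ge(1-e^{-K})\min_{s\in[t-1,t]}e^{Y_i(t)-Y_i(s)}$ for $t\ge1$. This proves \eqref{eq:neg} for $n=0$.

Let $n\ge1$. Order the terms of $S_n(i)=\sum_j\gamma_{ij}^pS_{n-1}(j)$ decreasingly. Since $\sum_m1/(2m^2)<1$, there are $m\ge1$ and a set $F$ of $m$ neighbors such that
\[
\gamma_{ij}^pS_{n-1}(j)\ge\frac{S_n(i)}{2m^2},\qquad j\in F .
\]
Put $t_1:=t-h\log2$ and $t_2:=t_1-h\log m$. For large $t$ the induction hypothesis gives
\[
\E\big(\gamma_{ij}x_j(t_2)\big)^{-\kappa}\le C_0\big(2^nS_n(i)\big)^{-\beta}(4m^2)^\beta,\qquad j\in F .
\]
Let $j^*\in F$ be the agent whose line has the largest increment $\xi_m$ on $[t_2,t_1]$. By Lemma~\ref{lem:lower},
\[
x_i(t)\ge\gamma_{ij^*}x_{j^*}(t_2)\,e^{\xi_m}\,e^{G_{(i,j^*)}(t_1,t)-\Delta_{(i,j^*)}(t_1,t)} .
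\]
The state at $t_2$, the increments on $[t_2,t_1]$ and those on $[t_1,t]$ are independent. Split the expectation according to the value of $j^*$. Then \eqref{eq:xim} and \eqref{eq:xi2} cancel the factor $(4m^2)^\beta$, which proves \eqref{eq:neg}.
\end{proof}

In particular, if $r_p\ge1$ for all $p>0$, then no positive noise level is tolerated. This can happen although the deterministic condition holds, for example when all gains equal $1/2$ and the numbers of neighbors are unbounded.

The next result is the stochastic counterpart of the classical condition $\gamma_{12}\gamma_{21}<1$. Its threshold is $\kappa=\kappa_*/2$, so Theorem~\ref{thm:fixed} cannot hold with $C_*=1$.

\begin{proposition}\label{prop:two}
Let $I=\{1,2\}$, let the constants be common, and let $0<\gamma_{12}\gamma_{21}<1$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_{12}\gamma_{21}<e^{-\sigma^2/a}$ and Assumption~\ref{ass} holds, then along every solution with $u=0$ both $V_i(x_i(t))$ tend to zero exponentially, almost surely. For bounded inputs they are bounded in probability, uniformly in time.
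\item If $\gamma_{12}\gamma_{21}>e^{-\sigma^2/a}$, then the test network is exponentially unstable for large $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\gamma_{12}\gamma_{21}=e^{-2c}$. Up to bounded factors, a walk $\omega$ of length $|\omega|$ has gain $e^{-c|\omega|}$, with equality for closed walks. For lines as in \eqref{eq:mart} let
\[
z=Y_1-Y_2+L_1-L_2
\]
be the Skorokhod reflection of $Y_1-Y_2$ in $[-c,c]$. Here $L_1,L_2$ are continuous and nondecreasing, start at $0$, and increase only when $z=-c$ and $z=c$, respectively. Put $y_i:=Y_i+L_i$. Then
\[
y_i(t)=\sup_{\omega\text{ from }i}\big(G_\omega(0,t)-c|\omega|\big).
\]
Indeed, $|y_1-y_2|\le c$ and the monotonicity of the $L_i$ give
\begin{equation}\label{eq:twoG}
G_\omega(s,t)-c|\omega|\le y_i(t)-y_j(s)
\end{equation}
for every walk from $i$ to $j$. For $s=0$, equality is attained by tracing back the alternating visits of $z$ to $-c$ and $c$, of which there are finitely many.

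Apply It\^o's formula to $w:=\frac12(y_1+y_2)+\frac{z^2}{4c}$. The reflection terms cancel, and we get
\[
dw=\Big(\frac12+\frac z{2c}\Big)dM_1+\Big(\frac12-\frac z{2c}\Big)dM_2-a\,dt+\frac{d\langle M_1\rangle+d\langle M_2\rangle}{4c}.
\]
The quadratic variation of the martingale part grows at rate at most $\sigma^2$. The drift is at most $\sigma^2/(2c)-a$, with equality for the test network. Moreover, $|w-y_i|\le c$.

In case (i) the drift is bounded above by a negative constant. Thus $\limsup_t y_i(t)/t<0$ almost surely, and the first claim follows from Lemma~\ref{lem:trace} at rational times and continuity. For the second, the exponential martingale inequality gives $\delta,C>0$ such that
\[
\Pb\Big(\sup_{s\ge0:\ n\le t-s\le n+1}\big(w(t)-w(s)\big)>R\Big)\le Ce^{-\delta(R+n)},\qquad n\ge0,\ R>0 .
\]
Sum over $n$ and use \eqref{eq:twoG} and Lemma~\ref{lem:trace}.

In case (ii), $\E y_1(T)\to\infty$. Closing a walk lowers its value by at most $c$. By monotone convergence, Lemma~\ref{lem:growth} applies with $O=\{1\}$, a large $T$ and finitely many closed walks.
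\end{proof}

\begin{remark}
In \cite{Mir21} the time scales of the agents play no role. Under noise, some dependence on their ratios, as in \eqref{eq:Ap}, is unavoidable. Take two agents with arbitrary positive gains, $(a_1,\sigma_1)=(a,\sigma)$ and $(a_2,\sigma_2)=(\tau a,\sqrt\tau\,\sigma)$, so that $\kappa_1=\kappa_2$. Then
\[
G_{(1,2,1)}(0,1)\ge\max_{0\le s\le s'\le1}\big(Y_2(s')-Y_2(s)\big)-3\max_{[0,1]}|Y_1| .
\]
The first term is distributed as the largest rise of $\sigma B(t)-at$ on $[0,\tau]$, whose mean tends to infinity with $\tau$. By Lemma~\ref{lem:growth}, the test network is exponentially unstable if first $\tau$ and then $K$ is chosen large.
\end{remark}

\section{Applications to finite networks of an unknown size}

We now regard $I$ as a list of types of agents, from which networks of any size can be assembled.

\begin{definition}
A network with index set $I'$ and neighbor sets $I'_v$ is \emph{modelled on} $(\Gamma,(a_i),(\sigma_i))$ if there is a map $\pi:I'\to I$ that sends each $I'_v$ injectively into $I_{\pi(v)}$, and Assumption~\ref{ass} holds with the gains $\gamma_{\pi(v)\pi(w)}$ for $w\in I'_v$ and the constants $a_{\pi(v)},\sigma_{\pi(v)}$.
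\end{definition}

Subnetworks are a special case. All chains and all rings of even length with gain $\gamma$ are modelled on the $2\times2$ matrix with $\gamma_{12}=\gamma_{21}=\gamma$.

\begin{corollary}\label{cor:size}
Under the hypotheses of Theorem~\ref{thm:main}, every network modelled on the same data satisfies \eqref{eq:iss} with the same $C$ and with $d_v:=d_{\pi(v)}$.
\end{corollary}

\begin{proof}
The map $\pi$ sends the walks from $v$ injectively to walks from $\pi(v)$. It preserves $\gamma_\omega$ and the laws of $\hat G_\omega$ and $\hat H_\omega$. Hence the sums in \eqref{eq:C} and \eqref{eq:di} can only decrease.
\end{proof}

For this class of networks, nothing is lost in \eqref{eq:kstar}.

\begin{theorem}[Exact threshold for networks of unknown size]\label{thm:exact}
Let $I$ be finite with at least two elements, let $\Gamma$ be irreducible, and let the constants be common.
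\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\kappa_*$, then some finite test network modelled on $(\Gamma,a,\sigma)$ is exponentially unstable.
\item There are $p,C,\lambda>0$ such that all finite networks modelled on $(\Gamma,a,\sigma)$ satisfy \eqref{eq:iss} with $d_i(t)=Ce^{-\lambda t}$ if and only if $\kappa>\kappa_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a type $o\in I$. The walks from $o$ are the vertices of a rooted tree. Attach independent lines $\sigma B(t)-at$ to these vertices, and compute $G_\omega$ along the corresponding path in the tree. The first three steps find $L$ and $T$ such that
\begin{equation}\label{eq:goal}
\E Z_{L,T}>0,\qquad Z_{L,T}:=\max_\omega\big(\log\gamma_\omega+G_\omega(0,T)\big),
\end{equation}
where $\omega$ runs over the closed walks of length $L$ from $o$.

\smallskip\noindent\textbf{Choice of parameters.}
Take $a'>a$ with $\kappa':=2a'/\sigma^2<\kappa_*$. On $[0,\kappa')$ define
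\[
\varphi(p):=\log r_p,\qquad\Lambda(p):=\log\frac{\kappa'+p}{\kappa'-p},\qquad\Psi:=\varphi+\Lambda ,
\]
where $\Gamma_0$ is the adjacency matrix. These functions are smooth, since the Perron root is simple. By \eqref{eq:kstar} we have $\Psi>0$ on $(0,\kappa')$. Also $\Psi\to\infty$ at $\kappa'$. Let $p\in[0,\kappa')$ minimize $\Psi$. Then $\Psi'(p)\ge0$, with equality if $p>0$. Put
\[
x:=\frac2{\sqrt{1-(p/\kappa')^2}},\qquad\theta:=\Big(\frac{\sigma x}{2a'}\Big)^2 .
\]
Then
\begin{equation}\label{eq:legendre}
\sigma x\sqrt\theta-a'\theta=\frac{x^2}{2\kappa'}=\Lambda'(p),\qquad J(x)=p\Lambda'(p)-\Lambda(p).
\end{equation}
For the last identity, regard both sides as functions of $p$. They vanish at $0$, and both have derivative $(p/\kappa')\,x\,dx/dp$, because $\sqrt{x^2-4}=xp/\kappa'$.

\smallskip\noindent\textbf{Counting good blocks.}
Let $w$ be a positive right Perron vector of $\Gamma_p$. Consider the irreducible Markov chain with transition probabilities $(\Gamma_p)_{ij}w_j/(r_pw_i)$. By the formula for the derivative of a simple eigenvalue, the stationary mean of $\log\gamma_{ij}$ is $\varphi'(p)$. A closed walk of length $n$ from $o$ has probability $\gamma_\omega^pr_p^{-n}$.

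Let $\ep>0$, and let $n\to\infty$ through multiples of the period. Call a closed walk of length $n$ from $o$ \emph{typical} if $|\log\gamma_\omega-n\varphi'(p)|\le\ep n$. The probability of returning to $o$ at time $n$ stays bounded away from zero. By the ergodic theorem, so does the total probability of the typical walks. Their number is therefore at least
\begin{equation}\label{eq:count}
\exp\big(n(\varphi(p)-p\varphi'(p)-p\ep-o(1))\big).
\end{equation}

A \emph{block} consists of a closed walk of length $n$ and a time interval of length $n\theta$. Its value is $\log\gamma_\omega+G_\omega$. By \ref{F4} and Brownian scaling, the value is distributed as
\[
\log\gamma_\omega+\sigma\sqrt{n\theta}\,\lambda_{n+1}-an\theta .
\]
If $\omega$ is typical and $\lambda_{n+1}\ge(x-\ep)\sqrt n$, then by \eqref{eq:legendre} this is at least
\begin{equation}\label{eq:value}
n\big(\Psi'(p)+(a'-a)\theta-\ep(1+\sigma\sqrt\theta)\big)\ge\delta n,\qquad\delta:=(a'-a)\theta/2,
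\end{equation}
provided that $\ep$ is small. Call a block \emph{good} if its value is at least $\delta n$.

\smallskip\noindent\textbf{Proof of \eqref{eq:goal}.}
If $p=0$, then $x=2$. By \ref{F4} and \ref{F3}, $\E\lambda_{n+1}\ge(2-\ep)\sqrt n$ for large $n$. Hence a single typical block has positive mean by \eqref{eq:value}, and \eqref{eq:goal} holds.

Let $p>0$, so that $\Psi'(p)=0$ and $\Psi(p)>0$. By \eqref{eq:count}, \ref{F4} and \eqref{eq:legendre}, the mean number of good blocks that start at the root is at least
\[
\exp\big(n(\Psi(p)-p\ep-o(1))\big).
\]
Fix $\ep$ and then $n$ so that this exceeds one.

Let $L=Nn$ and $T=L\theta$. Concatenate $N$ blocks, where the $k$-th uses the time interval $[T-kn\theta,\,T-(k-1)n\theta]$. Different generations use disjoint time intervals, and blocks of one generation with different parents use disjoint sets of lines. Therefore the concatenations of good blocks form the first $N$ generations of a supercritical Galton--Watson process. Let $\rho>0$ be its survival probability. The value of a concatenation is at least the sum of the values of its blocks, so $\Pb(Z_{L,T}\ge\delta L)\ge\rho$.

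On the other hand, $Z_{L,T}$ is a maximum of Gaussian variables of variance $\sigma^2T$. By \ref{F3},
\[
\E Z_{L,T}\ge\delta L-\sigma\sqrt{2L\theta\log(1/\rho)},
\]
which is positive for large $N$.

\smallskip\noindent\textbf{A finite unstable network.}
Let $I'$ consist of the pairs $(\omega,c)$, where $\omega=(i_0,\dots,i_L)$ is any walk of length $L$ and $c\in\Z/(L+1)\Z$. The type of this agent is $i_L$. Its neighbors are the agents $((i_1,\dots,i_L,j),c+1)$ for $j\in I_{i_L}$, with the gains $\gamma_{i_Lj}$.

Distinct walks of length at most $L$ from one agent end at distinct agents: the counter determines the length, and the last entries determine the walk. Thus, up to depth $L$, every agent of type $o$ sees a copy of our tree. By \eqref{eq:goal}, Lemma~\ref{lem:growth} applies with $O$ the set of agents of type $o$. This proves (i).

\smallskip\noindent\textbf{Proof of (ii).}
Sufficiency follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:size}. Suppose that $\kappa\le\kappa_*$ and that such $p,C,\lambda$ exist. Take $0<\ep<\min\{a,\lambda/p\}$. By (i), some finite test network with rate $a-\ep$ has an exponentially growing solution $x$ with $u=0$. Then $e^{-\ep t}x(t)$ solves the same test network with rate $a$. Hence $\E x_i(t)^p\le Ce^{(p\ep-\lambda)t}\to0$ for all $i$, a contradiction.
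\end{proof}

Finally, the theory yields size-independent bounds for nonlinear gains when the noise is bounded, as it is for additive noise and Lipschitz Lyapunov functions. Following \cite{DKW01}, the noise intensity may be regarded as a component of the input.

\begin{corollary}\label{cor:nonlinear}
Consider a finite network \eqref{eq:sys} with $|I_i|\le D$, $D\ge1$. Let $V_i$ be continuous, positive definite, and $C^2$ outside the origin. Suppose that there are $\alpha,\chi,\varsigma\in\K$ and $\eta\in\Kinf$ such that
\[
V_i(x_i)>\max\Big\{\max_{j\in I_i}(\mathrm{id}+\eta)^{-1}(V_j(x_j)),\chi(|u_i|)\Big\}
\]
implies $\Lg_iV_i\le-\alpha(V_i)$ and $|\nabla V_i\,g_i|\le\varsigma(|u_i|)$. Let $t\ge0$, and let $R>0$ satisfy
\[
R\ge\chi(\|u\|),\qquad\alpha(R)\eta(R)\ge3\varsigma(\|u\|)^2\log(4D),\qquad R+\tfrac12\alpha(R)t\ge\max_jV_j(x_j(0)).
\]
Then, whatever the number of agents, every solution satisfies
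\[
\Pb\big(V_i(x_i(t))>R+z\eta(R)\big)\le8(4D)^{-z},\qquad i\in I,\ z\ge0 .
\]
\end{corollary}

\begin{proof}
Put $a:=\alpha(R)$, $p:=\log(4D)/\eta(R)$ and $\sigma^2:=a/(3p)\ge\varsigma(\|u\|)^2$. If $V_i>R$ and $V_i>V_j-\eta(R)$ for all $j\in I_i$, then the premise of the hypothesis holds. As in Lemma~\ref{lem:ito}, $v_i:=e^{V_i(x_i)}$ is therefore a subsolution with floor $e^R$, gains $e^{-\eta(R)}$ and common constants $a,\sigma$. The proof of Theorem~\ref{thm:main} uses only this property.

We have $\|\Gamma_p\|\le1/4$. For the halved rate $a/2$ we have $\mu_i=2$, so the constants in \eqref{eq:C} and in \eqref{eq:exp} with $\ep=1/2$ are at most $4$. Consequently,
\[
\E e^{pV_i(x_i(t))}\le4e^{p(\max_jV_j(x_j(0))-at/2)}+4e^{pR}\le8e^{pR}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGZ10} G.~W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

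\bibitem{BCOQ92} F. Baccelli, G. Cohen, G.~J. Olsder and J.-P. Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{Bar01} Yu. Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} 119 (2001), 256--274.

\bibitem{Big77} J.~D. Biggins, Chernoff's theorem in the branching random walk, \emph{J. Appl. Probab.} 14 (1977), 630--636.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{DRW10} S. Dashkovskiy, B.~S. R\"uffer and F.~R. Wirth, Small gain theorems for large scale systems and construction of ISS Lyapunov functions, \emph{SIAM J. Control Optim.} 48 (2010), 4089--4118.

\bibitem{DKW01} H. Deng, M. Krsti\'c and R.~J. Williams, Stabilization of stochastic nonlinear systems driven by noise of unknown covariance, \emph{IEEE Trans. Automat. Control} 46 (2001), 1237--1253.

\bibitem{EJS20} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen, Right-tail moderate deviations in the exponential last-passage percolation, arXiv:2004.04285 (2020).

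\bibitem{GL14} A. Gaudilli\`ere and C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems, \emph{Probab. Theory Related Fields} 158 (2014), 55--89.

\bibitem{GW91} P.~W. Glynn and W. Whitt, Departures from many queues in series, \emph{Ann. Appl. Probab.} 1 (1991), 546--572.

\bibitem{GTW01} J. Gravner, C.~A. Tracy and H. Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001), 1085--1132.

\bibitem{Haj85} B. Hajek, Mean stochastic comparison of diffusions, \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985), 315--329.

\bibitem{HW90} J.~M. Harrison and R.~J. Williams, On the quasireversibility of a multiclass Brownian service station, \emph{Ann. Probab.} 18 (1990), 1249--1268.

\bibitem{IN16} H. Ito and Y. Nishimura, An iISS framework for stochastic robustness of interconnected nonlinear systems, \emph{IEEE Trans. Automat. Control} 61 (2016), 1508--1523.

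\bibitem{JL26} Z.-P. Jiang and T. Liu, Three decades of the nonlinear ISS small-gain theorem: theory, methodologies and applications, arXiv:2612.33852 (2026).

\bibitem{JMW96} Z.-P. Jiang, I.~M.~Y. Mareels and Y. Wang, A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems, \emph{Automatica} 32 (1996), 1211--1215.

\bibitem{JTP94} Z.-P. Jiang, A.~R. Teel and L. Praly, Small-gain theorem for ISS systems and applications, \emph{Math. Control Signals Systems} 7 (1994), 95--120.

\bibitem{KMS21} C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi and M. Zamani, A Lyapunov-based small-gain theorem for infinite networks, \emph{IEEE Trans. Automat. Control} 66 (2021); arXiv:1910.12746.

\bibitem{KMZ23} C. Kawan, A. Mironchenko and M. Zamani, A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems, \emph{IEEE Trans. Automat. Control} 68 (2023), 1447--1462.

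\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Mir21} A. Mironchenko, Non-uniform ISS small-gain theorem for infinite networks, \emph{IMA J. Math. Control Inform.} 38 (2021); arXiv:2007.07848.

\bibitem{MKG21} A. Mironchenko, C. Kawan and J. Gl\"uck, Nonlinear small-gain theorems for input-to-state stability of infinite interconnections, \emph{Math. Control Signals Systems} 33 (2021), 573--615.

\bibitem{MNKZ21} A. Mironchenko, N. Noroozi, C. Kawan and M. Zamani, ISS small-gain criteria for infinite networks with linear gain functions, \emph{Systems Control Lett.} 157 (2021), 105051.

\bibitem{OY01} N. O'Connell and M. Yor, Brownian analogues of Burke's theorem, \emph{Stochastic Process. Appl.} 96 (2001), 285--304.

\bibitem{Rai00} E.~M. Rains, A mean identity for longest increasing subsequence problems, arXiv:math/0004082 (2000).

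\bibitem{Son89} E.~D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989), 435--443.

\bibitem{WKS16} Z. Wu, H.~R. Karimi and P. Shi, Dissipativity-based small-gain theorems for stochastic network systems, \emph{IEEE Trans. Automat. Control} 61 (2016), 2065--2078.

\end{thebibliography}
\end{document}
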